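# Independent Linking and Other Flow Problems with Small Matroid Constraints in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We show that placing matroid constraints on a few vertices of a network adds to the cost of minimum cost flow, rather than multiplying it. Consider a graph with $m$ edges, integer costs of magnitude at most $N$, and arbitrary matroids on $k$ terminals, with independence tests taking time $t$. A minimum cost independent linking is found in time $(m+k^{O(1)}t)^{1+o(1)}\log(2N)$. In the previous bounds known to us, $m$ is multiplied by a power of the rank, of $k$, or of the size of the graph.

More generally, a sum of M-convex functions on $k_1,k_2,\dots$ variables, each with a polynomial-time oracle, is minimized exactly under flow conservation in time $(\sum_i k_i^{O(1)})^{1+o(1)}\log(2N)$. Applications are given to submodular minimization, mixed matrices and dynamic systems.

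The algorithm is Monte Carlo, and time is counted in arithmetic operations. Capacities and $\log N$ are assumed polynomially bounded.

## 1. Introduction.

An independent linking is a set of disjoint paths whose initial vertices are independent in one matroid and whose final vertices are independent in another. Linking thus contains both network flow and matroid intersection. It is also the form in which matroids enter the structural analysis of physical systems: the graph records the independent parameters, and the matroids record the exact constants [Mu00].

Gabow and Xu [GX] solve the weighted linking problem by scaling, in time
$$O((\sqrt m\,(m+t_h)+t_d)\log(mN)).$$
Here $t_h$ and $t_d$ account for the matroids, so the bound is at least $m^{3/2}$ however small the matroids are. Without matroids, minimum cost flow can now be solved in time $m^{1+o(1)}$ [CKL+]. We ask whether the graph and the matroids can be paid for separately, so that the graph is charged only once.

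This paper shows that they can. The natural setting is a network assembled from *components*. A component acts on $k_i$ vertices, and may be an edge, a matroid, a valuated matroid, the base polytope of a submodular function, or any other M-convex function. Suppose that optimizing over component $i$ alone takes time $t_i$. We find an exact optimum for the whole network, with high probability, in time
$$M^{1+o(1)}\log(2N),\qquad M=\sum_i k_i^{\,c}\,t_i ,$$
where $c$ is an absolute constant (Theorem 3.1). We assume that the problem is feasible, and that capacities and $\log N$ are polynomial in $M$. In particular there is a constant $\gamma_0>0$ such that weighted linking with linear matroids on up to $m^{\gamma_0}$ terminals takes time $m^{1+o(1)}\log(2N)$.

The earlier methods that we know all process the whole graph many times.

- Augmenting path algorithms for independent flows [Fu] search it once for each path.
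- A cutting plane method [LSW], applied to the prices of the $k$ terminals, solves about $k$ minimum cost flow problems.
- Minimizing a sum of submodular functions is an unweighted special case of our problem, which Kolmogorov [K] treats as a submodular flow. Axiotis et al. [AKM+] reduce it to maximum flow, with a number of flow computations polynomial in $\max_i k_i$. This is almost linear when every $k_i$ is subpolynomial, but a single larger component multiplies the cost of all the others.
- Dong et al. [DJL+] obtain an additive bound for sums of convex functions, but on the number of oracle calls and not on the time.

Our algorithm follows the $\ell_1$ interior point method of Chen et al. [CKL+], which improves a flow by many short steps along cycles. We use the cycle data structure of [CKL+24] as a black box. Each component is replaced by a complete graph whose gradients and lengths are the means and standard deviations of price differences under a Gibbs distribution. This smoothing is the one behind simulated annealing and the entropic barrier [KV, BE]. Sampling is also used to handle the summands in [DJL+].

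Two observations make the cost additive. First, a price vector that is plausible for every *pair* of vertices of a component is nearly optimal for the component (Lemma 3.5). The proof uses the classical two-point interpolation property of lattices [BP]. The error is polynomial in $k_i$, but it enters the duality gap as one summand and does not affect the quality of the cycles. Second, a component can be given a temperature proportional to the cost of examining it. An expensive component then changes slowly, and is examined rarely.

The result has clear limits. The constant $c$ is large and the algorithm is not practical. It does not improve the bounds for intersecting two large unstructured matroids, linear [GX, H] or general [EN]. We leave open the problems of removing the randomization, and of replacing the number of terminals by the rank.

The rest of this section gives definitions and the results we use. Section 2 presents the scaling algorithm. Section 3 gives the routine that carries out one scale, and proves the main theorem. Section 4 applies it to linking and other problems.

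For a set $S$, $\chi_S$ denotes its incidence vector, and $x(S)=\sum_{v\in S}x_v$. Coordinatewise maximum and minimum are denoted $\vee$ and $\wedge$. The *domain* of a function $\omega:\mathbf Z^T\to\mathbf R\cup\{+\infty\}$ is the set where it is finite. All domains are nonempty and bounded. The function is *M-convex* if for all $x,x'$ in the domain and every $u$ with $x_u>x'_u$, some $v$ with $x_v<x'_v$ satisfies
$$\omega(x)+\omega(x')\ge\omega(x-\chi_u+\chi_v)+\omega(x'+\chi_u-\chi_v).$$
Adding a linear function preserves M-convexity. The value $x(T)$ is constant on the domain.

An instance of the *component flow problem* consists of a vertex set $V$ and a list of components. Component $i$ has a set $T_i\subseteq V$ of $k_i$ vertices and an M-convex function $\omega_i$ on $\mathbf Z^{T_i}$. The domain of $\omega_i$ lies in $[-U,U]^{T_i}$, and its finite values are integers of magnitude at most $N$, where $U,N\ge1$. We write $r_i$ for the coordinate sum on this domain, and $K=\sum_i k_i$. Every vertex belongs to some $T_i$.

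A family $x=(x_i)$ of real vectors $x_i\in\mathbf R^{T_i}$ is *balanced* if $x_i(T_i)=r_i$ for each $i$ and $\sum_i x_i=0$ in $\mathbf R^V$. It is a *solution* if also each $x_i$ is in the domain of $\omega_i$. The problem is to find a solution of minimum *cost* $\sum_i\omega_i(x_i)$. We assume a solution exists, and denote the minimum cost by $\mathrm{OPT}$.

For example, an edge $uv$ with capacity $b$ and unit cost $w$ is the component on $\{u,v\}$ that gives $\xi(\chi_v-\chi_u)$ the value $w\xi$, for integers $0\le\xi\le b$. A supply at a vertex is a component with $k_i=1$.

The *price function* of component $i$ is
$$h_i(y)=\max_x\,(\langle x,y\rangle-\omega_i(x)),\qquad y\in\mathbf R^{T_i}.$$
The algorithm accesses the component only by evaluating $h_i$, which takes time $t_i\ge1$. For a matroid this is the greedy algorithm. For $y\in\mathbf R^V$ we let $h_i(y)$ refer to the restriction of $y$, and put $H(y)=\sum_i h_i(y)$. The definitions give
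$$h_i(y+s\chi_{T_i})=h_i(y)+sr_i,\qquad |h_i(y)-h_i(z)|\le U\|y-z\|_1,\qquad H(y)+\mathrm{OPT}\ge0. \tag{1}$$
We call $H(y)+\mathrm{OPT}$ the *gap* of $y$.

Let $a\ge2$ be the absolute constant of Lemma 3.7. Define
$$W_i=k_i^{\,a}t_i,\qquad M=\sum_i k_i^3W_i .$$
Thus $c=a+3$. A quantity is *polynomial* if it is at most $M^{O(1)}$. Throughout, $U$ and $\log N$ are polynomial. An arithmetic operation on reals, or the choice of a random real, takes unit time. "High probability" means probability $1-O(1/M)$.

### 1.1. Tools.

We use three facts from discrete convex analysis. They are the conjugacy theorem, the M-convex intersection theorem, and the optimality criterion for L-convex functions [Mu03, Chs. 7–8]. They do not require the values of $\omega_i$ to be integers.

(D1) Each $h_i$ is convex, piecewise linear and submodular: $h_i(y\vee z)+h_i(y\wedge z)\le h_i(y)+h_i(z)$.

(D2) Some $y$ has gap zero.

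(D3) If $y$ has positive gap, then $H$ has a negative directional derivative at $y$ in some direction $\chi_S$.

We use two facts about logconcave distributions.

(L1) [LV07, Sec. 5] A nonconstant linear function of a random vector with logconcave density has a logconcave density. A real variable $Z$ with logconcave density, mean 0 and variance 1 has density at most 1. It satisfies $\Pr[Z\ge0]\ge1/e$ and $\Pr[|Z|>s]\le e^{1-s}$.

(L2) [LV06] Let $Y\subseteq\mathbf R^d$ be a convex body with a membership oracle, where $[-\frac12,\frac12]^d\subseteq Y\subseteq[-1,1]^d$. Let $\psi$ be a convex function on $Y$ with an evaluation oracle, whose values differ by at most $B\ge2$. The distribution with density proportional to $e^{-\psi}$ can be sampled to within total variation distance $\beta$, using $(d\log(B/\beta))^{O(1)}$ oracle calls and operations.

Finally we use the deterministic data structure of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [CKL+24] for minimum ratio cycles. It is given a graph with at most $M$ edges and parameters $q,\epsilon>0$. Each edge has a *length* $\ell(e)>0$ and a *gradient* $g(e)$. The magnitudes of these numbers, and the reciprocals of $\ell(e)$, $q$ and $\epsilon$, are polynomial. Write $\|\Delta\|_\ell=\sum_e\ell(e)|\Delta(e)|$. For some $\kappa=M^{-o(1)}$, $\kappa\le1$, the structure maintains a real value $f(e)$ on each edge under two operations.

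*reset*$(e)$ returns $f(e)$, gives $e$ an arbitrary new length and gradient, and restarts $f(e)$ at zero.

*step* either adds to $f$ a circulation $\Delta$ with
$$\langle g,\Delta\rangle=-\kappa q\epsilon,\qquad \|\Delta\|_\ell\le\epsilon,$$
or *fails*. It fails only if every circulation has $\langle g,\Delta\rangle\ge-q\|\Delta\|_\ell$. Circulations may take either sign on an edge.

After each step the structure *reports* some edges. For an edge that is not reported, $\ell(e)f(e)$ has changed by at most $\epsilon$ since $e$ was last reported or reset. For a sequence of $s$ operations, the time and the number of reports are both at most $(M+s)M^{o(1)}$.

## 2. The Scaling Algorithm.

This section reduces the problem to finding approximate solutions when the prices are confined to a box. The box is supplied by the following proximity property.

**Lemma 2.1.** If $y$ has gap $D$, then some $y^*$ with gap zero has $\|y^*-y\|_\infty\le2D$.

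**Proof.** Since $H$ is bounded below, the function $z\mapsto H(z)+\frac12\|z-y\|_\infty$ has a minimizer $y^*$.

Suppose $y^*$ has positive gap, and take $S$ from (D3). The directional derivative of $h_i$ along $\chi_S$ equals $x(S\cap T_i)$ for an integral vector $x$. So the derivative of $H$ is an integer, and hence is at most $-1$. A move along $\chi_S$ increases the second term at rate at most $\frac12$. This contradicts the choice of $y^*$.

Thus $y^*$ has gap zero. The bound follows from $H(y^*)+\frac12\|y^*-y\|_\infty\le H(y)$. ∎

Call an instance *normalized* if the zero vector has gap at most $1/10$. Its costs may be arbitrary reals. Define
$$Y_i=\{z\in\mathbf R^{T_i}: |z_u-z_v|\le1\text{ for all }u,v\in T_i\}.$$
This set is convex, and is closed under $\vee$, $\wedge$ and the addition of constant vectors. For balanced $x$ define
$$F_i(x_i)=\max_{z\in Y_i}\,(\langle x_i,z\rangle-h_i(z)),\qquad F(x)=\sum_iF_i(x_i).$$
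The function $F$ extends the cost to all balanced families, with a finite penalty for leaving the domains. Put
$$\gamma=1/(100K^2U^2M),\qquad \delta=\gamma/3 .$$
The *refine routine* of Section 3 is called with a normalized instance. It returns a balanced $x$ and a vector $\pi\in\mathbf R^V$ such that
$$F(x)\le\mathrm{OPT}+\delta,\qquad H(\pi)+\mathrm{OPT}\le\delta. \tag{2}$$

We index the $K$ coordinates of a family $x$ by pairs $j=(i,v)$ with $v\in T_i$. The *main routine* has three steps.

*Perturb Step.* For each coordinate $j=(i,v)$, choose $p_j$ uniformly from $[0,1/(4KU)]$ and add $p_jx_j$ to $\omega_i$. Set $y\leftarrow0$. Let $\Lambda$ be the least power of two that is at least $30NK$.

*Scale Step.* Call *refine* on the instance with costs $(\omega_i(x_i)-\langle x_i,y\rangle)/\Lambda$, obtaining $x$ and $\pi$. Set $y\leftarrow y+\Lambda\pi$. If $\Lambda>1$, halve $\Lambda$ and repeat this step.

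*Round Step.* Round each coordinate of $x$ to the nearest integer. Return the result, along with $y$. ∎

The instance passed to *refine* has price functions $h_i(y+\Lambda z)/\Lambda$. In it the cost of every solution is divided by $\Lambda$, since $\sum_i\langle x_i,y\rangle=0$. So it is normalized exactly when $y$ has gap at most $\Lambda/10$.

This holds in the first scale, since the gap of $0$ is $\mathrm{OPT}-\sum_i\min\omega_i\le3NK$. By (2) the new $y$ has gap at most $\delta\Lambda\le\Lambda/20$, so it holds in every later scale. There are $O(\log(2NK))$ scales.

The Perturb Step isolates one optimum, in the manner of [MVV].

**Lemma 2.2.** Assume *refine* always achieves (2). With high probability, the main routine returns a minimum cost solution of the given instance.

**Proof.** The perturbation changes the difference in cost of two solutions by at most $1/2$. The given costs are integers, so an optimum $x^*$ of the perturbed instance is an optimum of the given one.

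Fix a coordinate $j=(i,v)$ and all perturbations other than $p_j$. As a function of $p_j$, OPT is concave and piecewise linear with integral slopes in $[-U,U]$. So it has at most $2U$ breakpoints. The probability that $p_j$ is within $\gamma$ of one of them is at most $16KU^2\gamma$. With high probability this happens for no $j$, and we assume so. Then for $s=\pm1$, adding $s\gamma x_j$ to the cost changes OPT by exactly $s\gamma x^*_j$.

Now consider the instance of the last scale, where $\Lambda=1$. Adding $s\gamma x_j$ replaces $h_i(z)$ by $h_i(z-s\gamma\chi_v)$. Let $H^s$ be the resulting sum of price functions. The gap of $0$ becomes at most $1/10+2\gamma U\le1/8$. By Lemma 2.1 there is a vector $z$ with
$$\|z\|_\infty\le1/4,\qquad -H^s(z)=\mathrm{OPT}+s\gamma x_j^* .$$
In the definition of $F(x)$, use the point $z-s\gamma\chi_v$ for component $i$ and the point $z$ for the others. These points lie in the required sets, so
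$$F(x)\ge-s\gamma x_j-H^s(z)=\mathrm{OPT}+s\gamma(x^*_j-x_j).$$
This holds for both signs. Now (2) gives $|x_j-x_j^*|\le1/3$, so rounding gives $x^*$. ∎

## 3. The Refine Routine.

Throughout this section the instance is normalized and $x$ is balanced. We first define a smooth approximation to $F$. Then we state the routine and analyze it.

Let $Y_i^\circ$ consist of the points of $Y_i$ that vanish at one fixed vertex of $T_i$. It is a convex body of dimension $k_i-1$, of the kind required in (L2). Define
$$\varphi_i(z)=F_i(x_i)+h_i(z)-\langle x_i,z\rangle,\qquad z\in Y_i.$$
This function depends on $x_i$. It is convex and submodular, and has minimum value zero. It is unchanged by adding a constant vector to $z$, since $x_i(T_i)=r_i$. By (1),
$$0\le\varphi_i\le2k_i(\|x\|_\infty+U). \tag{3}$$

The routine maintains a parameter $\mu>0$. The *temperature* of component $i$ is $\tau_i=W_i\mu$. Let $\nu_i(x_i)$ be the distribution on $Y_i^\circ$ with density proportional to $e^{-\varphi_i/\tau_i}$. Define
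$$G_i(x_i)=\tau_i\ln\ \operatorname*{avg}_{z\in Y_i^\circ}\ e^{(\langle x_i,z\rangle-h_i(z))/\tau_i},\qquad G(x)=\sum_iG_i(x_i),$$
where the average is uniform. If $k_i=1$ then $Y_i^\circ$ is a point and $G_i=F_i$. Differentiating shows that the derivative of $G_i$ in direction $\chi_u-\chi_v$ is the mean of $z_u-z_v$ under $\nu_i(x_i)$.

**Lemma 3.1.** (*a*) $F(x)\ge\mathrm{OPT}$ and $\|x\|_\infty\le2(F(x)-\mathrm{OPT})+U$.

(*b*) $G(x)\le F(x)$. If $L\ge2+2\ln(8KU/\min\{1,\mu\})$, then
$$F(x)-\mathrm{OPT}\le2(G(x)-\mathrm{OPT})+\mu ML .$$

**Proof.** (*a*) By Lemma 2.1 some $y^*$ of gap zero has $\|y^*\|_\infty\le1/5$. Using $y^*$ in the definition of each $F_i$ gives $F(x)\ge-H(y^*)=\mathrm{OPT}$. For a coordinate $j=(i,v)$ we may instead use $y^*\pm\frac12\chi_v$ in component $i$. This gives $F(x)\ge\mathrm{OPT}+(|x_j|-U)/2$.

(*b*) The first inequality holds because an average is at most a maximum. For the second let $\theta=\min\{1,\mu\}/(8KU)$. Shrink $Y_i^\circ$ by the factor $\theta$ toward a zero of $\varphi_i$. The resulting set has relative volume $\theta^{k_i-1}$. By convexity and (3), $\varphi_i\le2\theta k_i(\|x\|_\infty+U)$ on it. Hence
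$$F_i(x_i)-G_i(x_i)\le2\theta k_i(\|x\|_\infty+U)+\tau_ik_i\ln(1/\theta).$$
Summing and using (*a*),
$$F(x)-G(x)\le4\theta K(F(x)-\mathrm{OPT}+U)+\mu M\ln(1/\theta)\le\tfrac12(F(x)-\mathrm{OPT})+\tfrac12\mu ML .$$
Rearranging gives the claim. ∎

Fix $L=O(\log M)$ large enough for (*b*) to apply whenever $\mu\ge\delta/(2M(L+10))$. The routine uses no smaller value of $\mu$. The lemma then implies
$$G(x)\ge\mathrm{OPT}-\mu ML/2. \tag{4}$$

The *auxiliary graph* has vertex set $V$. For each component $i$ and each pair of vertices of $T_i$ it has one edge $e=uv$, oriented arbitrarily. We say that $e$ *belongs to* $i$, and write $Z_e=z_u-z_v$. This graph is kept in the cycle data structure. The current family $x$ is represented as
$$x_i=\bar x_i+\sum_{e=uv\text{ belongs to }i}f(e)(\chi_u-\chi_v),$$
where $\bar x_i$ is stored explicitly. Adding a circulation to $f$ keeps $x$ balanced. The parameters are
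$$q=1/25,\qquad \eta=\kappa q/32,\qquad \epsilon=\eta\mu/8 .$$

For an edge $e$ belonging to $i$, let $\alpha(e)$ and $\sigma(e)$ be the mean and standard deviation of $Z_e$ under $\nu_i(\bar x_i)$. To *refresh* component $i$ means to do the following. Read $f$ on its edges and set $\bar x_i\leftarrow x_i$. Reset each of its edges, with a new gradient and length that satisfy
$$|g(e)-\alpha(e)|\le\eta\sigma(e),\qquad \sigma(e)/2\le\ell(e)\le2\sigma(e). \tag{5}$$
Finally set the *counter* of $i$ to zero. Lemma 3.7 shows how to achieve (5) with high probability. Until then we assume that it holds.

**procedure** *refine*.
Find a balanced $x$ with $\|x\|_\infty\le KU$, and set $\mu\leftarrow2K^2U$. Then repeat the following steps, which form one *phase*.

*Start Step.* Initialize the data structure for the current $\epsilon$, refreshing every component.

*Cycle Step.* Repeat the following until *step* fails. Call *step*. For each reported edge, increase the counter of its component by one. Refresh each component $i$ whose counter is at least $W_i$.

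*Halve Step.* Compute $x$ explicitly. If $\mu M(L+10)>\delta$, halve $\mu$. Otherwise return $x$ and a vector $\pi$ satisfying
$$|g(e)-(\pi_u-\pi_v)|\le q\,\ell(e)\qquad\text{for every edge }e=uv. \tag{6}$$ ∎

The initial $x$ is found in time $O(K)$, once the values $r_i=h_i(\chi_{T_i})-h_i(0)$ are known. Take the bipartite graph that joins each component to its vertices, and route the supplies $r_i$ along a spanning forest. This is possible because a solution exists. Each coordinate has magnitude at most $\sum_i|r_i|\le KU$.

A vector satisfying (6) exists at the end of every phase. Indeed (6) is a system of difference constraints. A negative cycle in it would be a circulation with $\langle g,\Delta\rangle+q\|\Delta\|_\ell<0$, and there is none when *step* fails.

To analyze the routine we first show that a component moves only a little between refreshes, so that its gradients stay accurate. In the next two lemmas a step is regarded as a continuous move along a line segment. The statements hold at every point of the segment.

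**Lemma 3.2.** Each component $i$ always satisfies $\sum_e\sigma(e)|f(e)|\le\eta\tau_i$, where the sum is over its edges.

**Proof.** One step changes $\ell(e)f(e)$ by at most $\epsilon$. Consider the moment before a step. An edge that has been reported $j$ times since its last reset has $\ell(e)|f(e)|\le(2j+1)\epsilon$. The counter of $i$ is less than $W_i$, and $i$ has at most $k_i^2\le W_i$ edges. So $\sum_e\ell(e)|f(e)|\le3W_i\epsilon$ before the step, and the sum is at most $4W_i\epsilon$ during it. By (5), $\sum_e\sigma(e)|f(e)|\le8W_i\epsilon=\eta\tau_i$. ∎

**Lemma 3.3.** For an edge $e$ belonging to $i$, the mean of $Z_e$ under $\nu_i(x_i)$ always differs from $\alpha(e)$ by at most $7\eta\sigma(e)$.

**Proof.** All expectations are taken under $\nu_i(\bar x_i)$. Let $X$ be the variable $\langle x_i-\bar x_i,z\rangle/\tau_i$ minus its mean. Since $\langle x_i-\bar x_i,z\rangle=\sum_{e'}f(e')Z_{e'}$, the triangle inequality and Lemma 3.2 show that $X$ has standard deviation $s\le\eta\le1/4$.

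If $s=0$ there is nothing to prove. Otherwise write $X=sS$. The tail bound of (L1) gives
$$\mathbf E[S^2e^{|S|/2}]\le\int_0^\infty(2w+w^2/2)\,e^{w/2}e^{1-w}\,dw=16e<49 .$$
Since $|e^X-1|\le|X|e^{|X|}$, we get $\mathbf E[(e^X-1)^2]\le49\eta^2$.

The distribution $\nu_i(x_i)$ has density $e^X/\mathbf E[e^X]$ with respect to $\nu_i(\bar x_i)$. So the difference of the two means is
$$\mathbf E[(Z_e-\alpha(e))(e^X-1)]\,/\,\mathbf E[e^X].$$
The denominator is at least 1 by Jensen's inequality. The numerator has magnitude at most $7\eta\sigma(e)$ by the Cauchy–Schwarz inequality. ∎

**Lemma 3.4.** Each successful step decreases $G(x)$ by at least $\kappa q\epsilon/2=\Omega(\kappa^2\mu)$.

**Proof.** By Lemma 3.3 and (5), throughout the step the derivative of $G$ with respect to $f(e)$ differs from $g(e)$ by at most
$$8\eta\sigma(e)\le16\eta\ell(e)=\kappa q\,\ell(e)/2 .$$
So $G$ changes by at most $\langle g,\Delta\rangle+\frac12\kappa q\|\Delta\|_\ell\le-\kappa q\epsilon/2$. ∎

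Next we show that $x$ is nearly optimal when no good cycle remains. The cycles test only one price difference at a time. The following lemma, which is where submodularity is used, shows that this is enough.

**Lemma 3.5.** Suppose $|\pi_u-\pi_v-\alpha(e)|\le\sigma(e)/10$ for every edge $e=uv$ belonging to $i$. Then
$$F_i(\bar x_i)+h_i(\pi)-\langle\bar x_i,\pi\rangle\le4k_i^3\tau_i .$$

**Proof.** Drop the subscript $i$, and let $\varphi$ and $\nu$ refer to $\bar x$. We show that $\pi\in Y$ and $\varphi(\pi)\le4k^3\tau$. This is trivial for $k=1$, so assume $k\ge2$.

We start with a standard estimate (cf. [KV]). For $\lambda\ge1$ let $I(\lambda)=\int_{Y^\circ}e^{-\lambda\varphi/\tau}$. Shrinking $Y^\circ$ by the factor $1/\lambda$ toward a zero of $\varphi$, and using convexity, shows that $I(\lambda)\ge\lambda^{-(k-1)}I(1)$. Differentiating at $\lambda=1$ gives $\mathbf E_\nu[\varphi]\le(k-1)\tau$. Call a point $z\in Y$ *good* if $\varphi(z)\le4k\tau$. By Markov's inequality, a point drawn from $\nu$ is good with probability more than $3/4$.

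Consider an edge $e=uv$. By (L1), each of the events
$$Z_e\ge\alpha(e)+\sigma(e)/10,\qquad Z_e\le\alpha(e)-\sigma(e)/10$$
has probability at least $1/e-1/10>1/4$. So each event contains a good point. The good points form a convex set, so some good point has $z_u-z_v=\pi_u-\pi_v$. Adding a constant vector gives a good point $z^{uv}=z^{vu}$ that agrees with $\pi$ at both $u$ and $v$.

For each $u\in T$ let $b^u=\bigwedge_{v\ne u}z^{uv}$. Then $b^u\le\pi$ on $T$, with equality at $u$. Hence on $T$,
$$\pi=\bigvee_u\ \bigwedge_{v\ne u}z^{uv}.$$
In particular $\pi\in Y$. Since $\varphi$ is submodular and nonnegative, both $\varphi(z\vee z')$ and $\varphi(z\wedge z')$ are at most $\varphi(z)+\varphi(z')$. So $\varphi(\pi)\le k(k-1)\cdot4k\tau$. ∎

**Lemma 3.6.** (*a*) At the end of a phase, let $\pi$ satisfy (6). Then $F(x)-\mathrm{OPT}$ and $H(\pi)+\mathrm{OPT}$ are both at most $\mu M(L+10)$.

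(*b*) A phase has $O(ML/\kappa^2)$ steps, and $\|x\|_\infty$ is always polynomial.

**Proof.** (*a*) By (5) and (6), every edge $e=uv$ has
$$|\pi_u-\pi_v-\alpha(e)|\le(2q+\eta)\sigma(e)\le\sigma(e)/10 .$$
So Lemma 3.5 applies. Since $G_i\le F_i$, it gives
$$G_i(\bar x_i)+h_i(\pi)-\langle\bar x_i,\pi\rangle\le4k_i^3\tau_i .$$

Now replace $\bar x_i$ by $x_i$. The function $G_i$ is convex, so the left side increases by at most its derivative at $x_i$ in the direction $x_i-\bar x_i$. By Lemmas 3.3 and 3.2 this is at most $\sum_e|f(e)|(7\eta+\frac1{10})\sigma(e)\le\tau_i$. Summing over the components and using $\sum_ix_i=0$,
$$G(x)+H(\pi)\le\sum_i5k_i^3\tau_i=5\mu M .$$
With (4) this bounds $H(\pi)+\mathrm{OPT}$. With (1) it gives $G(x)\le\mathrm{OPT}+5\mu M$, and then Lemma 3.1(*b*) bounds $F(x)-\mathrm{OPT}$.

(*b*) The initial $x$ has
$$F(x)\le-H(0)+K(\|x\|_\infty+U)\le\mathrm{OPT}+2K^2U .$$
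By this and (*a*), every phase starts with $G(x)\le F(x)\le\mathrm{OPT}+2\mu M(L+10)$. The bound on the number of steps follows from (4) and Lemma 3.4. Since $G$ decreases during the phase, both parts of Lemma 3.1 together show that $\|x\|_\infty$ is polynomial. ∎

Part (*a*) shows that *refine* achieves (2). It remains to implement a refresh.

**Lemma 3.7.** There is an absolute constant $a\ge2$ with the following property. If $\|x\|_\infty$ is polynomial, then values satisfying (5) for all edges of component $i$ can be found in time $k_i^{\,a}t_iM^{o(1)}$, with any prescribed inverse polynomial probability of error. These values and the reciprocals of the lengths are polynomial.

**Proof.** Drop the subscript $i$. By (3) and the lower bound on $\mu$, the function $\varphi/\tau$ is at most some polynomial $B$. Up to an additive constant, it is evaluated by one call to $h$. So (L2) gives a sample from $\nu$, with any inverse polynomial error in total variation, in time $(k\log M)^{O(1)}t$.

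Take $O(\eta^{-2}\log M)=M^{o(1)}$ samples. For each edge, the median of $O(\log M)$ sample means estimates $\alpha(e)$ to within $\eta\sigma(e)/2$, by the Chebyshev and Chernoff bounds. By (L1) the fourth central moment of $Z_e$ is $O(\sigma(e)^4)$. So the same method, applied to $(Z_e-Z'_e)^2/2$ for independent pairs of samples, estimates $\sigma(e)^2$ to within a factor 2. This gives (5) in the stated time.

Clearly $|\alpha(e)|\le1$ and $\sigma(e)\le1$. We now bound $\sigma=\sigma(e)$ from below. Let $\theta=\min\{1/(2k),1/B\}$. Choose $z^0\in Y^\circ$ at which $Z_e=\pm1$, with the sign chosen so that this value is at distance at least 1 from $\alpha(e)$.

The map $z\mapsto(1-\theta)z+\theta z^0$ sends $Y^\circ$ into itself. It increases $\varphi/\tau$ by at most 1 and multiplies volume by at least $1/2$. The set where $|Z_e-\alpha(e)|\le2\sigma$ has probability at least $3/4$, so its image has probability at least $1/8$. On the image $|Z_e-\alpha(e)|\ge\theta-2\sigma$. Hence $\theta-2\sigma\le\sqrt8\,\sigma$, and $\sigma\ge\theta/5$. ∎

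The lower bound on $\sigma$ lets us round all gradients and lengths to multiples of one inverse polynomial unit, while preserving (5). So (6) is a shortest path problem with polynomial integral lengths. It is solved in time $M^{1+o(1)}$ [BNW].

**Theorem 3.1.** Consider a feasible component flow problem, and let $M=\sum_ik_i^{\,c}t_i$ for the absolute constant $c=a+3$. Assume $U$ and $\log N$ are at most $M^{O(1)}$. With high probability, a minimum cost solution can be found in time $M^{1+o(1)}\log(2N)$.

**Proof.** Suppose every refresh achieves (5). Then Lemmas 3.6(*a*) and 2.2 show that the algorithm is correct with high probability.

Consider one phase. The Start Step takes time $M^{o(1)}\sum_iW_i\le M^{1+o(1)}$. By Lemma 3.6(*b*) there are $M^{1+o(1)}$ steps. Each step has $\|\Delta\|_\ell\le\epsilon$.

To bound the number of refreshes, it is convenient to let the routine disregard reports that carry no information. Run the data structure with reporting threshold $\epsilon/2$, and count a report of $e$ only if $\ell(e)f(e)$ has changed by at least $\epsilon/2$ since $e$ was last counted or reset. The counted reports have the property used in Lemma 3.2. Their number is at most twice the number of steps.

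A refresh of component $i$ in the Cycle Step follows at least $W_i$ counted reports of its own edges. It takes time $W_iM^{o(1)}$ and performs $O(k_i^2)=O(W_i)$ resets. So each counted report is charged $M^{o(1)}$ time and $O(1)$ operations of the data structure. Thus a phase takes time $M^{1+o(1)}$.

There are $O(\log M)$ phases in a scale and $O(\log(2NK))$ scales. This gives the time bound.

The total number of refreshes is polynomial, and each uses new random choices. Up to the first error, Lemma 3.6(*b*) supplies the hypothesis of Lemma 3.7. So with high probability there is no error. The algorithm is halted if it exceeds its time bound. ∎

## 4. Linking Problems and Applications.

This section applies Theorem 3.1 to linking and matroid intersection, and then to submodular functions and mixed matrices. All the algorithms succeed with high probability.

In a linking problem the vertices of a directed graph are partitioned into sets $V_0,V_1,V_2$. Matroids $\mathbf M_0$ and $\mathbf M_1$ are given on the *terminal* sets $V_0$ and $V_1$. An *independent linking* is a set of edge-disjoint paths from $V_0$ to $V_1$, with interior vertices in $V_2$, whose endpoints are distinct and are independent in the two matroids. In a *Menger linking* the paths are also vertex-disjoint. A linking is *perfect* if its endpoints form bases.

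As in [GX], the edge costs are integers of magnitude at most $N$ and there is no negative cycle. We seek a linking of minimum cost, either among all linkings, or among those of maximum cardinality. The second version finds a minimum perfect linking whenever one exists. Let $m$ bound the number of edges and vertices, and let an independence test take time $t$.

**Theorem 4.1.** Assume $\log N\le m^{O(1)}$. The weighted independent linking and Menger linking problems with $k$ terminals can be solved in time
$$(m+k^{O(1)}t)^{1+o(1)}\log(2N).$$
If the matroids are given as direct sums of matroids with $k_1,k_2,\dots$ elements, then $k^{O(1)}$ can be replaced by $\sum_ik_i^{O(1)}$.

**Proof.** Delete the edges that enter $V_0$ or leave $V_1$. For a Menger linking, split each vertex of $V_2$ into two vertices joined by an edge of cost zero. Make each edge a component of capacity one. Add a new vertex $o$.

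A summand of $\mathbf M_0$ becomes a component on its elements and $o$. Its domain consists of the vectors $\chi_I-|I|\chi_o$ for independent sets $I$, and its cost is zero. A summand of $\mathbf M_1$ is treated in the same way, with the vectors negated. These functions are M-convex [Mu03]. The greedy algorithm evaluates their price functions in time $O(k_i^2t)$.

Every independent linking gives a solution of the same cost. Conversely, a solution is an integral flow from an independent set of $\mathbf M_0$ to an independent set of $\mathbf M_1$. Removing its cycles does not increase the cost, and leaves a linking.

To require maximum cardinality, give each set $I$ in a summand of $\mathbf M_0$ the cost $-(2mN+1)|I|$. Now apply Theorem 3.1. ∎

The independent assignment problem is the case $V_2=\emptyset$. Weighted matroid intersection is the case where the edges also form a perfect matching. So the second bound of the theorem applies to both problems.

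Our last results concern submodular functions and mixed matrices. A *mixed matrix* is a sum $Q+T$, where $Q$ has entries in a field and the nonzero entries of $T$ are algebraically independent over that field. A *mixed pencil* $Q(s)+T(s)$ has entries of degree at most one, and the nonzero coefficients of $T(s)$ are algebraically independent. The *dynamic degree* of a descriptor system is the degree of the determinant of its pencil.

We say that the constants *form blocks* of sizes $k_1,k_2,\dots$ if the nonzero entries of $Q$ lie in submatrices $Q_i$ with disjoint row sets and disjoint column sets, where $Q_i$ has $k_i$ rows and columns in total. Field operations are counted at unit cost.

**Corollary 4.1.** (*a*) Let $\rho(S)=\sum_i\rho_i(S\cap T_i)$, where $\rho_i$ is an integral submodular function on $k_i$ vertices, $\rho_i(\emptyset)=0$, and $\rho_i$ is evaluated in time $t_i$. Consider a feasible minimum cost submodular flow problem for $\rho$, on a graph with $m$ edges and integral data. Assume the capacities, the values of the $\rho_i$, and $\log N$ are polynomially bounded. An integral optimum can be found in time
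$$\Big(m+\sum_ik_i^{O(1)}t_i\Big)^{1+o(1)}\log(2N).$$

(*b*) For such a function $\rho$, with polynomially bounded summands, $\min_S\rho(S)$ can be found in time $(\sum_ik_i^{O(1)}t_i)^{1+o(1)}$.

(*c*) Consider a mixed matrix, or a nonsingular mixed pencil, with at most $m$ rows, columns and nonzero entries of $T$. Suppose its constants form blocks of sizes $k_i$. The rank of the matrix, or the dynamic degree of the pencil, can be found in time $(m+\sum_ik_i^{O(1)})^{1+o(1)}$.

**Proof.** (*a*) The constraint is that the vector of net outflows lie in the base polytope of $\rho$. The integral points of this polytope are the sums of integral points of the base polytopes of the $\rho_i$ [Mu03]. Take one component for each edge. Take one component of cost zero for each $\rho_i$, whose domain is its set of integral bases. The price function of the latter is evaluated by the greedy algorithm.

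(*b*) By Edmonds' minimax theorem, $\min_S\rho(S)$ is the maximum of $\sum_v\min\{b_v,0\}$ over the integral bases $b$ of $\rho$ [Mu03]. Use the components of (*a*) for the $\rho_i$. Add a vertex $o$, with a one-vertex component whose only value is $-\rho(V)$.

For each $v$ add the component on $\{v,o\}$ that gives $\xi(\chi_v-\chi_o)$ the cost $\max\{\xi,0\}$. Here $\xi$ ranges over the integers up to a polynomial bound on all $|b_v|$. This component is M-convex, because its cost is a convex function of $\xi$. In a solution $\xi=-b_v$, so $\mathrm{OPT}=-\min_S\rho(S)$.

(*c*) Let $R$ and $C$ be the sets of rows and columns, and take them as the vertices. For a pencil,
$$\deg\det(Q+T)=\max_{I,J}\ \big(\deg\det Q[I,J]+\deg\det T[R-I,\,C-J]\big)$$
[Mu00]. The second term is the maximum weight of a perfect matching of $R-I$ to $C-J$, where the weight of an entry is its degree.

Each nonzero entry $T_{uv}$ becomes an edge $uv$ of capacity one and cost $-\deg T_{uv}$. Block $Q_i$ becomes the component that gives $\chi_J-\chi_I$ the cost $-\deg\det Q_i[I,J]$, for each nonsingular square submatrix, including the empty one. Up to sign and translation this is a valuated matroid. So it is M-convex, and the greedy algorithm evaluates its price function using $k_i^{O(1)}$ determinants [Mu00]. Give each row the supply $1$ and each column the supply $-1$. Then $-\mathrm{OPT}$ is the dynamic degree.

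Similarly, the rank of $Q+T$ is the maximum of $|I|$ plus the size of a matching of $T[R-I,C-J]$, over nonsingular $Q[I,J]$ [Mu00]. Use the same components, with cost $-1$ for an entry of $T$ and cost $-|I|$ for a block. Replace the supplies by edges of capacity one and cost zero, from a new vertex $o$ to each row and from each column to $o$. Then $-\mathrm{OPT}$ is the rank. ∎

Part (*c*) addresses two of the applications in [GX], where the bounds for $n\times n$ matrices are $O(n^{2.62})$ for the rank and $O(n^{2.77})$ for the dynamic degree. Those bounds place no restriction on the positions of the constants. Ours is almost linear in the size of the input for a system made of small exactly known subsystems, joined through independent parameters in an arbitrary pattern.
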